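# The advice complexity of instance-specific linear relaxations of max cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a linear relaxation of max cut has to know about its instance. Fix a ratio $\alpha\in(1,2)$ and allow relaxations with $n^r$ inequalities, where $r$ lies between a large constant and $n^{c}$ for a small $c=c(\alpha)>0$. We prove that $\Theta(n\log n)\cdot n^{\Theta(1/\log r)}$ bits of information about an $n$-vertex graph are necessary and sufficient to choose a relaxation with integrality gap at most $\alpha$ on it. The choice need not be efficiently computable. The lower bound comes from a counting theorem. If $\log d\cdot\log r$ is at most a small multiple of $\log n$, then one relaxation of size $n^r$ certifies the bound $(1-\varepsilon)m$ on at most an $n^{-\Omega(m)}$ fraction of the $d$-regular graphs, where $m=dn/2$. In this range, a useful feasible region for a random regular graph must encode a constant fraction of the bits of the graph.

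## 1 Introduction

Let $G$ be a graph on $[n]$ with nonnegative edge weights $W_{ab}$. The max cut problem asks for the maximum $mc(G)$ of
$$\operatorname{cut}_G(x)=\sum_{a<b}W_{ab}\frac{1-x_ax_b}{2},\qquad x\in\{\pm1\}^n .$$
The relaxation of Goemans and Williamson (1995) replaces $xx^\top$ by a positive semidefinite matrix $X$ with unit diagonal. It becomes a linear program if we only require $v^\top Xv\ge0$ for $v$ in a finite set $\mathcal S$.

De Roux, Carr and Ravi (2023) take $\mathcal S$ to be an eigenbasis of the adjacency matrix. Their program has polynomial size and integrality gap $1+O(1/\sqrt d)$ on random $d$-regular graphs. It escapes the known lower bounds for linear programs because its feasible region depends on the graph. They point out that such dependence must be restricted for the model to be meaningful, and one restriction they suggest is limited access to the instance.

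In this paper we measure the dependence in bits. We determine how many bits are needed, as a function of the size of the program, for every fixed ratio between 1 and 2.

### 1.1 Hardness of approximation with a fixed feasible region

We use the general model of Chan et al. (2016), which goes back to Yannakakis (1991).

**Definition 1.** A *relaxation of size $R$* consists of:

- a polyhedron $P$ given by at most $R$ inequalities and any number of equations;
- a point $p_x\in P$ for every $x\in\{\pm1\}^n$;
- an affine function $f_G$ for every graph $G$, with $f_G(p_x)=\operatorname{cut}_G(x)$ for all $x$.

Its value on $G$ is $z_P(G)=\sup_P f_G$.

Kothari, Meka and Raghavendra (2021), improving on Chan et al., proved that gap $2-\varepsilon$ on all graphs requires size $2^{n^{c(\varepsilon)}}$. They lift the Sherali–Adams gaps of Charikar, Makarychev and Makarychev (2009). Conversely, for every $\eta>0$ some relaxation of size $2^{n^\eta}$ has gap bounded away from 2 (Hopkins, Schramm and Trevisan, 2020; see also O'Donnell and Schramm, 2018).

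Average-case lower bounds are known for stable set (Braun, Fiorini and Pokutta, 2016). They are also known for predicates that support a pairwise uniform distribution (Brown-Cohen and Raghavendra, 2020), a class that excludes max cut. The recent semidefinite lower bounds of Kothari and Lin (2026) concern the same class of predicates and one fixed feasible region.

### 1.2 Linear relaxations with advice

**Definition 2.** Let $\operatorname{adv}_\alpha(n,R)$ be the least $k$ for which some list of at most $2^k$ relaxations of size $R$ has the following property. For every weighted graph $G$ on $[n]$, some $P$ in the list satisfies $z_P(G)\le\alpha\cdot mc(G)$.

Thus the feasible region may depend on $k$ bits, computed from $G$ in any way. The objective sees all of $G$.

A list can be merged into one relaxation of size $2^kR$, so the results above give a lower bound $k\ge n^{c}$ for small $R$. By the theorem of Hopkins et al., the exponent obtainable in this way tends to 0 as $\alpha\to2$. The true answer is superlinear.

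**Theorem 1.** *For every $\alpha\in(1,2)$ there are $c,C,r_0,n_0>0$ such that, for all $n\ge n_0$ and all integers $r_0\le r\le n^c$,*
$$c\,n^{1+c/\log r}\log n\ \le\ \operatorname{adv}_\alpha(n,n^r)\ \le\ C\,n^{1+C/\log r}\log n .$$
*The lower bound holds already for unweighted regular graphs.*

At any fixed polynomial size, the advice needed exceeds $n$ by a power of $n$. At $r=\lfloor n^c\rfloor$ it is $\Theta(n\log n)$. Up to the constants, ratio $1.99$ costs as much as ratio $1.01$.

The lower bound follows from our main technical result. Write $N=\binom n2$.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there are $c,n_0>0$ with the following property. Let $n\ge n_0$, and let $d\ge3$ and $r\ge2$ be integers with*
$$\log d\cdot\log r\le c\log n. \tag{1}$$
*Let $P$ be a relaxation of size $n^r$, and let $m\ge1$. Then at most $n^{-cm}\binom Nm$ unweighted graphs on $[n]$ with $m$ edges and maximum degree at most $d$ satisfy $z_P(G)\le(1-\varepsilon)m$.*

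Condition (1) is necessary up to the constant. For $d$ large, O'Donnell and Schramm give one relaxation with $\log r=O(\log n/\log d)$ that succeeds on almost all $d$-regular graphs.

As in Brown-Cohen and Raghavendra, we build a signed weight on pairs (graph, cut) that is almost nonnegative on rectangles. The new difficulty is that we may only average over an arbitrary $n^{-cm}$ fraction of the graphs. Over such a family, the usual local correlations can add up to a large collective bias. We subtract this bias one edge at a time, which leaves a martingale. We then show that the martingale remains small after conditioning on one side of a rectangle.

### 1.3 Overview and outline

(a) Section 2 proves the upper bound in Theorem 1.

(b) Section 3 constructs the signed weight and deduces Theorem 2 from its approximate nonnegativity.

(c) Section 4 proves the approximate nonnegativity.

(d) Section 5 treats random regular graphs, completes Theorem 1, and rules out relaxations built from a small sample of the adjacency matrix.

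(e) Appendix A proves two auxiliary lemmas.

### 1.4 Notation

Logarithms are natural, and $\mathcal L_G$ is the Laplacian of $G$. We write $x^A=\prod_{a\in A}x_a$ and $t_-=\max(-t,0)$. The expectation $\mathbb E_x$ is over the uniform distribution on $\{\pm1\}^n$. For a sequence $e$, its restriction to an index set $J$ is $e_J$, and its first $i-1$ terms are $e_{<i}$.

## 2 Instance-specific relaxations from sparsifiers

For an integer $h\ge1$, let
$$P_h=\{X \text{ symmetric}:\ X_{aa}=1\ \forall a,\ \ v^\top Xv\ge0\ \ \forall v\in\mathbb Z^n \text{ with }\|v\|_1\le2h\}.$$
This polytope has at most $(2n+1)^{2h}$ inequalities and contains every $xx^\top$. Its points have entries in $[-1,1]$. The next lemma is a variant of the certificates of O'Donnell and Schramm (2018) and Hopkins et al. (2020).

**Lemma 1.** *Let $\Pi$ be a positive diagonal matrix of trace 1. Let $E$ be symmetric, with $\sum_b|E_{ab}|\le\Pi_{aa}$ for all $a$ and $-\rho\Pi\preceq E\preceq\rho\Pi$. Let $\gamma\in(0,1)$, and let $T$ be a power of two with $h\ge2\gamma^{-T}$ and $\rho\le\gamma n^{-1/(2T)}$. Then $|\langle E,X\rangle|\le2\gamma$ for all $X\in P_h$.*

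*Proof.* Put $A=\Pi^{-1}E$ and $\phi_t=\langle\Pi A^t,X\rangle$. The absolute row sums of $A^t$ are at most 1, so $|\phi_t|\le1$. By Cauchy–Schwarz,
$$|\phi_t|\le\|(\Pi^{-1/2}E\Pi^{-1/2})^t\|_F\le\sqrt n\rho^t.$$

Let $u_1,\dots,u_n$ be the standard basis. Choose $a$ with probability $\Pi_{aa}$. Given $a$, choose $v_1,\dots,v_h$ independently, each equal to $\operatorname{sign}((A^t)_{ab})u_b$ with probability $|(A^t)_{ab}|$ and to 0 otherwise. Let $j$ be an integer nearest to $h\phi_t$. Averaging the constraint for $ju_a-\sum_iv_i$ gives
$$0\le j^2-2jh\phi_t+h+h(h-1)\phi_{2t}.$$
Hence $\phi_{2t}\ge\phi_t^2-3/h$. If $|\phi_1|\ge2\gamma$, induction gives $|\phi_t|\ge2\gamma^t$ for $t=1,2,4,\dots,T$. This contradicts $|\phi_T|\le\sqrt n\rho^T\le\gamma^T$. ∎

*Proof of the upper bound in Theorem 1.* Put $\gamma=(\alpha-1)/28$ and $h=\lfloor r/5\rfloor$. Let $T$ be the largest power of two with $2\gamma^{-T}\le h$. For $r\ge r_0$ it exists, and $T=\Omega(\log r)$. Put $\rho=\gamma n^{-1/(2T)}$, and use the objective $f_G(X)=\frac14\langle\mathcal L_G,X\rangle$.

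Scale $G$ to total weight 1 and ignore isolated vertices. Batson, Spielman and Srivastava (2012) give a reweighted subgraph $H$ with $O(n/\rho^2)$ edges and
$$(1-\rho)\mathcal L_G\preceq\mathcal L_H\preceq(1+\rho)\mathcal L_G.$$
Let $\Pi$ be half the degree matrix of $G$. The degrees of $H$ are at most twice those of $G$, and $\mathcal L_G\preceq4\Pi$. So Lemma 1 applies to $E=(\mathcal L_G-\mathcal L_H)/12$ and gives $|f_G-f_H|\le6\gamma$ on $P_h$.

Round the weights of $H$ down to multiples of $n^{-3}$, obtaining $H'$. Then $|f_G-f_{H'}|\le7\gamma$ on $P_h$. The relaxation
$$P=P_h\cap\{X: f_{H'}(X)\le mc(H')\}$$
has size at most $n^r$. Since $mc(G)\ge1/2$,
$$z_P(G)\le mc(H')+7\gamma\le mc(G)+14\gamma\le\alpha\cdot mc(G).$$
Finally, $P$ is determined by $H'$, which has a description of $O(\gamma^{-2}n^{1+1/T}\log n)$ bits. ∎

## 3 A signed weight on graphs and cuts

### 3.1 Parameters

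Let $\varepsilon,d,r,m,P$ be as in Theorem 2. We may assume $m\le dn/2$. Let $\delta>0$ be a sufficiently small absolute constant and put $\Lambda=n^\delta$. The constants hidden in $\Lambda^{O(\cdot)}$ are absolute and do not depend on $\delta$. Throughout, $n$ is large in terms of $\varepsilon$.

Define
$$\psi(\ell)=(1-\theta)^2\,\frac2\pi\arcsin\frac{(\theta-1)^\ell}{1+\theta},$$
where $\theta=\theta(\varepsilon)\in(0,1)$ is small enough that $(1-\psi(1))/2\ge1-\varepsilon/4$. Put
$$L=\lceil C_1\log r\rceil,\qquad D=\lceil8(r+1)L/\delta\rceil,\qquad K=\Lambda^{1/L},\qquad B=\lceil N/\Lambda\rceil .$$
Choose $C_1=C_1(\varepsilon)$ large enough that, for all $r\ge2$,
$$(2D)^5L^2(1-\theta)^L\le\theta. \tag{2}$$
Then choose $c\le\delta\varepsilon/8$ small enough that (1) implies
$$d^L\le\Lambda,\qquad L,\ D,\ 1/\theta\le\Lambda,\qquad m\le n\Lambda .$$
A ball of radius $L$ in a graph of maximum degree $d$ has at most $2\Lambda$ vertices. Also $K^{D/8}\ge n^{r+1}$.

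### 3.2 Finding a thick family

Call a graph *good* if it has $m$ edges, maximum degree at most $d$, and $z_P(G)\le(1-\varepsilon)m$. Suppose, for a contradiction, that more than $n^{-cm}\binom Nm$ graphs are good.

A nonempty set of sequences is *$B$-thick* if, for every member and every coordinate, at least $B$ members agree with it outside that coordinate. The term comes from Raz and McKenzie (1999). The following is a weak form of a theorem of Hanneke, Meng, Moran and Shaeiri (2026). Appendix A includes a proof by their method.

**Lemma 2.** *Let $\mathcal F\subseteq[N]^k$ and $2\le B\le N$. If no projection of $\mathcal F$ to more than $s_0$ coordinates contains a $B$-thick set, then $|\mathcal F|\le2^kN^{s_0}B^{k-s_0}$.*

**Lemma 3.** *There are $s\ge(1-\varepsilon/4)m$ and a $B$-thick set $\Omega$ of sequences $e=(e_1,\dots,e_s)$ of distinct edges with the following property. Each $e\in\Omega$ forms a graph $G_e$ that has no cycle of length at most $2L$ and is contained in a good graph $\bar G_e$.*

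*Proof.* Let $\mathcal F$ consist of all orderings of the edges of good graphs, so that $|\mathcal F|>n^{-cm}(N/2)^m$. Call a position *closing* if its edge closes a cycle of length at most $2L$ with earlier edges. Given the earlier edges, there are at most $2n\Lambda^2\le B$ choices for such an edge.

Let $\mathcal F_J$ consist of the sequences whose set of non-closing positions is $J$. Its projection to $J$ has at least $|\mathcal F_J|/B^{m-|J|}$ members, and none of them contains a cycle of length at most $2L$. If the lemma fails, Lemma 2 applies to every such projection with $s_0=\lfloor(1-\varepsilon/4)m\rfloor$. Summing over $J$ gives
$$|\mathcal F|\le4^mN^{s_0}B^{m-s_0}\le(4N)^m(2/\Lambda)^{\varepsilon m/4}.$$
This contradicts $c\le\delta\varepsilon/8$. ∎

Let $\mu$ be uniform on $\Omega$. By thickness and the chain rule, for every index set $J$ and every $f$,
$$\mu(e_J=f\mid e_{[s]\setminus J})\le B^{-|J|}. \tag{3}$$
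In particular, $\mu_i(f):=\mu(e_i=f\mid e_{<i})\le1/B$.

### 3.3 Local distributions

Fix $e\in\Omega$. Two distinct vertices are *close* if their distance in $G_e$ is at most $L$. Close vertices are joined by exactly one path of length at most $L$.

Define $\Sigma_{aa}=1$ and $\Sigma_{ab}=(\theta-1)^{\operatorname{dist}(a,b)}$ for close pairs, with all other entries zero. The construction in this subsection is a version of that of Charikar et al. (2009). The next lemma is proved in Appendix A.

**Lemma 4.** *Every principal submatrix of $\Sigma+\theta I_n$ of order at most $2D$ is positive semidefinite.*

For $|S|\le2D$, sample a centered Gaussian vector indexed by $S$ with this covariance and take its signs. Then replace each sign, independently with probability $\theta$, by a uniform sign. These *local distributions* have consistent marginals. We denote expectation under them by $\tilde{\mathbb E}$. They have four further properties.

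- **(L1)** The law on $S$ depends only on the close pairs in $S$ and their distances. It is invariant under $x\mapsto-x$.
- **(L2)** Disjoint sets with no close pair between them are independent.
- **(L3)** $\tilde{\mathbb E}[x_ax_b]=\psi(\operatorname{dist}(a,b))$ for close pairs.
- **(L4)** The density $g$ of the law on $S$ with respect to the uniform law is positive. If $y'$ is obtained from $y$ by resampling the coordinates in $U\subseteq S$ uniformly, then $\mathbb E_{y'}g(y')\le\theta^{-|U|}g(y)$.

For (L4), note that the last step replaces all coordinates of $U$ with probability $\theta^{|U|}$.

### 3.4 The corrected weight

We work in the commutative algebra with basis $(\omega_A)_{A\subseteq[n]}$, in which
$$\omega_A\omega_{A'}=\begin{cases}\omega_{A\cup A'}&\text{if }A\cap A'=\emptyset,\\0&\text{otherwise.}\end{cases}$$
We call its elements polynomials. Products, exponentials and logarithms of polynomials are always taken in this algebra. A polynomial $F=\sum F_A\omega_A$ also defines the function $F(x)=\sum F_Ax^A$.

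The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$, $\|\cdot\|_2$ and $|F|$ refer to coefficients. Thus $\|F\|_2^2=\mathbb E_xF(x)^2$ and $\|FF'\|_1\le\|F\|_1\|F'\|_1$. We write $F^{=k}$ and $F^{\le k}$ for the parts of degree $k$ and of degree at most $k$.

Define $\partial_Ah$ by $\langle\omega_AF,h\rangle=\langle F,\partial_Ah\rangle$. For $h$ homogeneous of degree $k$,
$$\sum_{|A|=j}\|\partial_Ah\|_2^2=\binom kj\|h\|_2^2. \tag{4}$$

For $e\in\Omega$, put
$$Z=\sum_{|A|\le2D}\tilde{\mathbb E}[x^A]\,\omega_A,\qquad Q=Z^{=2}.$$
Given $e_{<i}$ and an edge $f$ with $\mu_i(f)>0$, consider the paths of length at most $L$ in $\{e_1,\dots,e_{i-1},f\}$ that use $f$. Let $\Delta_i(f)$ be the sum of $\psi(\text{length})\,\omega_{\{\text{ends}\}}$ over these paths. Then $Q=\sum_i\Delta_i(e_i)$.

The bound on balls shows that $\Delta_i(f)$ has at most $4\Lambda^2$ terms. It also shows that a given pair occurs in $\Delta_i(f)$ for at most $4\Lambda^2$ edges $f$. Hence, for every pair $A$,
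$$\|\Delta_i(f)\|_1\le4\Lambda^2,\qquad\sum_f\mu_i(f)\,|\Delta_i(f)_A|\le4\Lambda^2/B. \tag{5}$$

The correction and the signed weight are
$$\Gamma=\sum_{i}\sum_f\mu_i(f)\Delta_i(f),\qquad\Phi_e=\big(Z\exp(-\Gamma)\big)^{\le D}.$$
Every coefficient of $\Gamma$ has absolute value at most
$$\beta:=4\Lambda^2s/B\le\Lambda^{O(1)}/n.$$

**Proposition 1.** *For all $\lambda:\Omega\to[0,1]$ and $q:\{\pm1\}^n\to[0,1]$,*
$$\mathbb E_{e\sim\mu}\mathbb E_x\big[\lambda(e)q(x)\Phi_e(x)\big]\ge-4K^{-D/8}.$$

*Proof of Theorem 2, assuming Proposition 1.* By Farkas' lemma, for every $e\in\Omega$,
$$1-\varepsilon-\frac{\operatorname{cut}_{\bar G_e}(x)}m=\sum_{i=0}^{n^r}\lambda_i(e)q_i(x),\qquad\lambda_i(e)\ge0. \tag{6}$$
Here $q_0=1$, and the other $q_i(x)$ are the slacks of the inequalities of $P$ at $p_x$. Discard those that vanish identically and scale the rest to have maximum 1. Then $\lambda_i\le1$.

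Multiply (6) by $\Phi_e(x)$ and average over $e$ and $x$. By Proposition 1, the right side becomes at least $-4(n^r+1)n^{-r-1}\ge-8/n$.

The constant term of $\Phi_e$ is 1, and its quadratic part is $Q-\Gamma$. We have $Q_A=\psi(1)$ on the $s$ edges of $G_e$ and $Q_A\le1$ on all pairs. Therefore
$$\mathbb E_x\big[\Phi_e(x)\operatorname{cut}_{\bar G_e}(x)\big]/m\ \ge\ (1-\varepsilon/4)^2-\beta\ \ge\ 1-3\varepsilon/4.$$
So the left side becomes at most $-\varepsilon/4$, a contradiction. ∎

## 4 Approximate nonnegativity of the weight

### 4.1 Structured distributions

We first split any subset of $\Omega$ into pieces on which a few edges are fixed and the others remain spread out. This follows the decomposition method of Göös et al. (2016), also used by Kothari et al. (2021).

**Definition 3.** A distribution $\nu$ on $\Omega$ is *spread with core $J$* if $|J|\le D/4$, the sequence $e_J$ has a constant value $f$ under $\nu$, and
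$$\nu(e_{J'}=f')\le2K^{|J'|}\,\mu(e_{J'}=f'\mid e_J=f)\quad\text{for all }J'\subseteq[s]\setminus J\text{ and all }f'. \tag{7}$$
Let $I$ be the set of endpoints of the core edges, so that $|I|\le D/2$. We call $\nu$ *structured* if, in addition, $\nu\le n^{3D}\mu$ and the close pairs in $I$, with their distances, are constant under $\nu$.

**Lemma 5.** *Let $\nu$ be spread. Fix $S\subseteq[n]$, vertices $a_1,\dots,a_h$, and positive integers $\ell_1,\dots,\ell_h$ with sum $\ell$. Consider the event that $G_e$ contains edge-disjoint paths of non-core edges, the $j$-th of length $\ell_j$ and leading from $a_j$ to $S$. Its $\nu$-probability is at most*
$$2(Kd)^\ell(s|S|/B)^h.$$

*Proof.* By (7) and a union bound, the probability is at most $2K^\ell$ times the expected number of such path systems under $\mu(\cdot\mid e_J=f)$.

Choose the indices of the $h$ last edges, in at most $s^h$ ways, and condition on all other coordinates. There are at most $d^\ell$ choices for the paths without their last edges. Each choice leaves at most $|S|^h$ possibilities for the last edges. By (3), each possibility has probability at most $B^{-h}$. ∎

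**Lemma 6.** *Every $\mathcal A\subseteq\Omega$ can be partitioned into sets $\mathcal B$ for which $\mu(\cdot\mid\mathcal B)$ is structured, and a remainder of measure at most $2K^{-D/4}$.*

*Proof.* There are at most $(1+sN)^{D/4}\le n^D$ events $\{e_J=f\}$ with $|J|\le D/4$. Move all those of measure at most $n^{-2D}$ to the remainder. This costs at most $n^{-D}\le K^{-D/4}$.

Let $\mathcal A'$ be the part not yet assigned. If $\mu(\mathcal A')<K^{-D/4}$, move it to the remainder and stop. Otherwise choose $(J,f)$ maximizing
$$K^{-|J|}\mu(\mathcal A'\mid e_J=f).$$
Comparison with $J=\emptyset$ gives $|J|\le D/4$. It also shows that $\mathcal B_0=\mathcal A'\cap\{e_J=f\}$ has measure at least $K^{-D/4}n^{-2D}$. By maximality, $\mu(\cdot\mid\mathcal B_0)$ satisfies (7) without the factor 2.

Let $\mathcal B$ consist of the members of $\mathcal B_0$ in which no path of at most $L$ non-core edges joins two vertices of $I$. By Lemma 5 with $h=1$, this excludes a fraction at most $\Lambda^{O(1)}/n\le1/2$ of $\mathcal B_0$. Hence $\mu(\cdot\mid\mathcal B)$ satisfies (7) and is at most $n^{3D}\mu$.

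On $\mathcal B$, every path of length at most $L$ between vertices of $I$ uses only core edges. Indeed, a maximal non-core subpath would have both ends in $I$. So $\mu(\cdot\mid\mathcal B)$ is structured. Remove $\mathcal B$ and repeat. ∎

### 4.2 The main estimate

Fix a structured $\nu$. Call the vertices of $[n]\setminus I$ *outer*. In this subsection all polynomials are supported on sets of outer vertices, and terms of degree above $D$ are ignored. The notation $F^\circ$ means that the terms meeting $I$ have been deleted.

For a random polynomial $F=F(e)$, define
$$\|F\|_\nu=\sup_{\|h\|_2=1}\big(\mathbb E_\nu\langle F,h\rangle^2\big)^{1/2},$$
where $h$ is deterministic. This is a seminorm, and $\|\mathbb E_\nu F\|_2\le\|F\|_\nu$.

A set $A$ of outer vertices is *linked* if $G_e$ has a subgraph with at most $L|A|$ edges whose outer vertices of odd degree are exactly $A$. The empty set and close pairs are linked. Taking symmetric differences shows that disjoint unions of linked sets are linked. Put
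$$u(A)=\sum_{A'\subseteq A,\ A'\text{ linked}}n^{-|A\setminus A'|/2}.$$
Then $u(A)u(A')\le u(A\cup A')$ for disjoint sets, and $u(A)\le2^{|A|}$.

**Lemma 7.** *For $|A|\le D$, we have $\mathbb E_\nu u(A)\le\Lambda^{O(|A|)}n^{-|A|/2}$.*

*Proof.* It suffices to prove the same bound for the probability that a nonempty $A$ is linked. Delete the core edges from a witnessing subgraph. This does not change outer degrees. Decompose the rest into cycles and paths, so that each vertex of odd degree is the end of exactly one path and no other vertex is an end.

We obtain $h=\lceil|A|/2\rceil$ edge-disjoint paths from $A$ to $A\cup I$, of total length at most $L|A|$. Their starting points and lengths can be chosen in $\Lambda^{O(|A|)}$ ways. Apply Lemma 5, using $(Kd)^L\le\Lambda^2$ and $s/B\le\Lambda^{O(1)}/n$. ∎

Call a random polynomial *tame* if $|F_A|\le\Lambda^{O(|A|)}u(A)$ always holds for $|A|\le D$. Tameness is preserved by a bounded number of products and sums. It is also preserved by $Y\mapsto\exp Y$ when $Y$ has no constant term, since a set $A$ has at most $|A|^{|A|}\le\Lambda^{|A|}$ partitions.

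For $y\in\{\pm1\}^I$, define
$$Z^y=\sum_{C\subseteq[n]\setminus I,\ |C|\le D}\tilde{\mathbb E}[x^C\mid x_I=y]\,\omega_C,\qquad T^y=Z^y\exp(-\Gamma^\circ).$$
The next lemma factors $T^y$ into a martingale and a term with few large coefficients.

**Lemma 8.** *We can write $T^y=M\exp(Y)$, where $M$ has only terms of even degree, $Y$ has no constant term, and:*

*(a) $M$ and $Y$ are tame;*

*(b) $\|M^{=2p}\|_1\le\Lambda^{O(p)}n^p$ and $\|M^{=2p}\|_\nu^2\le\Lambda^{O(p)}n^{-p}$ for $2p\le D$;*

*(c) outside an event of $\nu$-probability at most $n^{-10D}$, we have $\|Y^{=j}\|_1\le\Lambda^{O(j)}n^{j/3}$ for all $j\le D$.*

*Proof.* **Step 1: cumulants.** We have $\log Z^y=\sum_C\kappa(C)\omega_C$, where $\kappa(C)$ is the joint cumulant of $(x_a)_{a\in C}$ given $x_I=y$. The moment–cumulant formula gives $|\kappa(C)|\le|C|^{|C|}$.

Consider the graph of close pairs on $C\cup I$. Cumulants vanish when the variables split into two independent groups, and odd cumulants vanish under sign symmetry. By (L1) and (L2), $\kappa(C)$ can therefore be nonzero only in two cases:

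1. $C$ is a component of this graph and $|C|$ is even;
2. every vertex of $C$ is connected to $I$ in this graph.

List the vertices of $C$ so that each is close to $I$ or to an earlier one, except for the first vertex in case 1. This shows that there are at most $n\Lambda^{O(j)}$ sets of size $j$ of the first type, and at most $\Lambda^{O(j)}$ of the second.

Both types are linked. Take a rooted forest of at most $|C|$ close pairs covering $C$, with one root in $C$ in case 1 and with roots in $I$ in case 2. Add, modulo 2, the paths from the vertices of $C$ to their roots. Then replace each surviving pair by its short path in $G_e$, again modulo 2.

For a pair of the first type, $\kappa(C)=Q_C$. Every close pair is of one of the two types. Hence $Y_1=\log Z^y-Q^\circ$ is supported on sets of the second type and on sets of the first type of size at least 4. So $Y_1$ is tame and always satisfies the bound in (c).

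**Step 2: the martingale.** Put $\nu_i(f)=\nu(e_i=f\mid e_{<i})$, with $\nu_i=\mu_i$ on prefixes of $\nu$-probability zero. Let $w_i=\min\{1,\mu_i(e_i)/\nu_i(e_i)\}$, and define
$$\xi_i=w_i\Delta_i^\circ(e_i)-\sum_f\min\{\mu_i(f),\nu_i(f)\}\,\Delta_i^\circ(f).$$
Then $\mathbb E_\nu[\xi_i\mid e_{<i}]=0$. Also $Q^\circ-\Gamma^\circ=\sum_i\xi_i+Y_2$, where
$$Y_2=\sum_i\Big((1-w_i)\Delta_i^\circ(e_i)-\sum_f\max\{\mu_i(f)-\nu_i(f),0\}\,\Delta_i^\circ(f)\Big).$$
Set
$$M=\prod_i(1+\xi_i),\qquad Y_3=\sum_i\big(\xi_i-\log(1+\xi_i)\big),\qquad Y=Y_1+Y_2+Y_3.$$
Then $T^y=M\exp(Y)$.

By (5), the coefficient of a pair $A$ in $\hat\xi=\sum_i|\xi_i|$ or in $|Y_2|$ is at most $\mathbf 1[A\text{ is close}]+\beta$. So both are tame. Coefficientwise, $|M|\le\exp\hat\xi$ and $|Y_3^{=2j}|\le j!\,(\exp\hat\xi)^{=2j}$. This proves (a).

Since $\|\xi_i\|_1\le8\Lambda^2$, the first bound in (b) follows. Moreover, $Y_3$ has terms only in degrees $2j\ge4$, with $\|Y_3^{=2j}\|_1\le s(8\Lambda^2)^j$. So $Y_3$ always satisfies the bound in (c).

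For the second bound in (b), let $M_i=\prod_{j\le i}(1+\xi_j)$ and $\sigma_p=\max_i\|M_i^{=2p}\|_\nu$, so that $\sigma_0=1$. Let $h$ be a unit polynomial, homogeneous of degree $2p$. Then
$$\langle M_i^{=2p},h\rangle=\sum_{j\le i}\langle\xi_j,h_j\rangle,\qquad h_j=\sum_{|A|=2}\langle M_{j-1}^{=2p-2},\partial_Ah\rangle\,\omega_A .$$
The polynomial $h_j$ depends only on $e_{<j}$, so the summands are martingale differences. By the choice of $w_j$, Cauchy–Schwarz and (5),
$$\mathbb E_\nu\big[\langle\xi_j,h_j\rangle^2\mid e_{<j}\big]\le\sum_f\mu_j(f)\langle\Delta_j^\circ(f),h_j\rangle^2\le\frac{16\Lambda^4}{B}\|h_j\|_2^2 .$$
By (4), $\mathbb E_\nu\|h_j\|_2^2\le\binom{2p}2\sigma_{p-1}^2$. Summing over $j$ gives $\sigma_p^2\le\Lambda^{O(1)}n^{-1}\sigma_{p-1}^2$, which proves (b).

**Step 3: the drift.** It remains to bound $Y_2$. Let $S_i=\{f:\nu_i(f)>\mu_i(f)\}$, and let $\tau_i=\nu_i(S_i)-\mu_i(S_i)$ be the total variation distance between $\nu_i$ and $\mu_i$. Then
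$$\|Y_2\|_1\le4\Lambda^2\sum_i(1-w_i+\tau_i).$$
Consider the three sums
$$\sum_i(1-w_i-\tau_i),\qquad\sum_i\big(\nu_i(S_i)-\mathbf 1[e_i\in S_i]\big),\qquad\sum_i\big(\mathbf 1[e_i\in S_i]-\mu_i(S_i)\big).$$
The first two are martingales under $\nu$, and the third is a martingale under $\mu$. Each has at most $n^{1+\delta}$ increments, and each increment ranges over an interval of length 1. By the Azuma–Hoeffding inequality, each sum exceeds $n^{0.6}$ with probability at most $\exp(-n^{0.1})$ under its own measure.

Since $\nu\le n^{3D}\mu$, all three sums are at most $n^{0.6}$ except with $\nu$-probability $3n^{3D}\exp(-n^{0.1})\le n^{-10D}$. The last two add up to $\sum_i\tau_i$. So in that case $\|Y_2\|_1\le20\Lambda^2n^{0.6}$, and (c) follows. ∎

**Lemma 9.** *Let $H$ be a product of $\ell\ge0$ random linear polynomials without constant terms, whose coefficients have absolute value at most $\beta$. If $\ell\le k$ and $1\le k\le D$, then*
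$$\big\|(T^y)^{=k-\ell}H\big\|_\nu\le n^{-k/40}.$$

*Proof.* The polynomial $H$ is tame, and $\|H\|_1\le(n\beta)^\ell\le\Lambda^{O(\ell)}$. Write
$$(T^y)^{=k-\ell}H=\sum_{2p+j=k}M^{=2p}V_j,\qquad V_j=(H\exp Y)^{=j}.$$
Let $\mathcal G$ be the event on which the bounds of Lemma 8(c) hold. Tameness bounds the squared coefficient norm of each summand by $n^{2k}$. So the complement of $\mathcal G$ contributes at most $n^{-k}$ to its seminorm.

On $\mathcal G$, expanding the exponential gives $\|V_j\|_1\le\Lambda^{O(j)}n^{j/3}$. We bound $F=\mathbf 1_{\mathcal G}M^{=2p}V_j$ in two ways. Let $h$ be a unit polynomial, homogeneous of degree $k$.

First, $\langle F,h\rangle^2\le\|F\|_1\sum_A|F_A|h_A^2$. Tameness and Lemma 7 give
$$\mathbb E_\nu\langle F,h\rangle^2\le\Lambda^{O(k)}\,n^{p+j/3}\,n^{-k/2}=\Lambda^{O(k)}n^{-j/6}. \tag{8}$$

Second, Cauchy–Schwarz gives
$$\langle F,h\rangle^2\le\mathbf 1_{\mathcal G}\|V_j\|_2^2\sum_{|A|=j}\langle M^{=2p},\partial_Ah\rangle^2.$$
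By Lemma 8(b) and (4),
$$\mathbb E_\nu\langle F,h\rangle^2\le\Lambda^{O(k)}n^{2j/3-p}. \tag{9}$$

Use (8) if $j\ge p$, and (9) otherwise. In both cases the bound is at most $\Lambda^{O(k)}n^{-k/18}$. Take square roots and sum over $p$. The result is $\Lambda^{O(k)}n^{-k/36}$, which is at most $n^{-k/40}$ for small $\delta$. ∎

### 4.3 Nonnegativity on rectangles

**Lemma 10.** *For every structured $\nu$,*
$$\mathbb E_x\big(\mathbb E_\nu\Phi_e(x)\big)_-\le n^{-D/100}.$$
*Moreover, $\|\Phi_e\|_\mu\le2$.*

*Proof.* Let $g$ be the density of the local distribution on $I$. By (L1), it is the same for all $e$ in the support of $\nu$.

For $k\le D$, let $\Psi_k$ be the part of $Z\exp(-\Gamma)$ with exactly $k$ outer vertices. Its terms have degree at most $2D$, so they are unaffected by the truncation in $Z$. Let $\Psi_k(y)$ be the result of substituting $x_I=y$.

For $a\in I$, put $\Gamma_a=\sum_{b\notin I}\Gamma_{\{a,b\}}\omega_{\{b\}}$. Then
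$$\exp(-\Gamma)=\exp(-\Gamma^\circ)\prod_{a\in I}\big(1-\omega_{\{a\}}\Gamma_a\big)\prod_{A\subseteq I,\ |A|=2}\big(1-\Gamma_A\omega_A\big).$$
A nonzero term in the expansion of the two products chooses $\ell$ singletons and $j$ pairs in $I$, all disjoint. There are at most $D^{\ell+2j}$ such choices. If their union is $U$, the term is $\omega_U$ times a scalar of absolute value at most $\beta^j$ times a polynomial $H$ as in Lemma 9.

Up to outer degree $D$, substituting $x_I=y$ in $\omega_UZ$ gives
$$y^U\,\mathbb E_{y'}\big[g(y')Z^{y'}\big],$$
where $y'$ is $y$ with the coordinates in $U$ resampled. Hence (L4) and Lemma 9 give, for $1\le k\le D$,
$$\|\Psi_k(y)\|_\nu\le g(y)\,n^{-k/40}\sum_{\ell\le k}\sum_{j\ge0}(D/\theta)^{\ell+2j}\beta^j\le g(y)\,n^{-k/45}. \tag{10}$$
For $k=0$, the same expansion gives
$$|\Psi_0(y)-g(y)|\le g(y)\sum_{j\ge1}(D^2\beta/\theta^2)^j\le g(y)/2. \tag{11}$$

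The distribution $\mu$ is itself structured, with empty core. In that case $\Phi_e=1+\sum_{k=1}^D\Psi_k$, so (10) gives $\|\Phi_e\|_\mu\le2$.

For general $\nu$, put $F_k=\mathbb E_\nu\Psi_k$. Since $|I|\le D/2$,
$$\mathbb E_\nu\Phi_e=\sum_{k\le D/2}F_k+\sum_{D/2<k\le D}F_k^{\le D}.$$
By (10) and $g\le2^D$, the second sum has $L_2$ norm at most $2^{D+1}n^{-D/90}$.

For the first sum, fix $y$ and let $E=\sum_{1\le k\le D/2}F_k(y)$, viewed as a function of the outer variables. By hypercontractivity, a function of degree $k$ has $L_D$ norm at most $(D-1)^{k/2}$ times its $L_2$ norm (O'Donnell, 2014, Theorem 9.21). So (10) gives
$$\|E\|_{L_D}\le g(y)\sum_{k\ge1}\big(\sqrt D\,n^{-1/45}\big)^k\le\tfrac12g(y)\,n^{-1/50}.$$
By (11), $F_0(y)\ge g(y)/2$. Therefore
$$\mathbb E\big(F_0(y)+E\big)_-\le\frac{\mathbb E|E|^D}{(g(y)/2)^{D-1}}\le g(y)\,n^{-D/50}.$$
Average over $y$, using $\mathbb E_yg(y)=1$, and add the bound for the second sum. ∎

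*Proof of Proposition 1.* The function $\lambda$ is an average of indicator functions, so assume $\lambda=\mathbf 1_{\mathcal A}$. Partition $\mathcal A$ by Lemma 6.

By Lemma 10 and $0\le q\le1$, the structured pieces together contribute at least $-n^{-D/100}\ge-K^{-D/8}$. By Cauchy–Schwarz, the remainder contributes at least
$$-\sqrt{2K^{-D/4}}\ \|\Phi_e\|_\mu\ \big(\mathbb E_xq(x)^2\big)^{1/2}\ge-3K^{-D/8}. \qquad ∎$$

## 5 Applications to random regular graphs

Let $m=dn/2$ be an integer, with $3\le d\le n^{1/3}$. McKay and Wormald (1991) show that, for $d=o(\sqrt n)$, the number of $d$-regular graphs on $[n]$ is
$$\frac{(2m)!}{m!\,2^m(d!)^n}\exp\Big(-\frac{d^2-1}4-\frac{d^3}{12n}+O\Big(\frac{d^2}n\Big)\Big).$$
We have $(2m)!/(m!2^m)\ge(2m/e)^m$, $d!\le e\sqrt d\,(d/e)^d$ and $\binom Nm\le(en/d)^m$. So for large $n$ the number of $d$-regular graphs is at least
$$d^{-2n}\binom Nm\ge e^{-2m}\binom Nm. \tag{12}$$
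Combining (12) with Theorem 2, and decreasing $c$, gives the following.

**Corollary 1.** *For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following holds for large $n$. Suppose $d\ge3$ and $r\ge2$ satisfy (1) and $dn$ is even. For every relaxation $P$ of size $n^r$, a uniformly random $d$-regular graph $G$ satisfies*
$$\Pr\big[z_P(G)\le(1-\varepsilon)m\big]\le n^{-cm}.$$

A $d$-regular graph can be written down in $O(m\log n)$ bits. So in the range (1), with $d$ large, the eigenvector relaxation of de Roux et al. uses the least possible information up to a constant factor.

*Proof of the lower bound in Theorem 1.* Choose $\varepsilon>0$ with $\alpha(1/2+\varepsilon)\le1-\varepsilon$, and let $c_1$ be the constant of Corollary 1.

In a uniformly random graph with $m$ edges, Hoeffding's inequality shows that a fixed cut has more than $(1/2+\varepsilon)m$ edges with probability at most $e^{-\varepsilon^2m}$. By (12), the fraction of $d$-regular graphs with such a cut is at most $2^nd^{2n}e^{-\varepsilon^2dn/2}$. This is at most $1/2$ for $d\ge d_0(\varepsilon)$.

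Let $d$ be the largest even integer not exceeding $n^{c_1/\log r}$. If $r\le n^c$ with $c$ small enough, then $d\ge d_0$. For at least half of the $d$-regular graphs, ratio $\alpha$ requires $z_P(G)\le(1-\varepsilon)m$. By Corollary 1, the list must have at least $\frac12n^{c_1m}$ members. Since $m\ge\frac14n^{1+c_1/\log r}$, the bound follows. ∎

The same counting applies to the sampling model suggested by de Roux et al.

**Corollary 2.** *In the setting of Corollary 1, there is $\gamma=\gamma(\varepsilon)>0$ with the following property. Suppose a procedure reads at most $\gamma N$ entries of the adjacency matrix of $G$, possibly adaptively and at random, and outputs a relaxation $P$ of size $n^r$. Then*
$$\Pr\big[z_P(G)\le(1-\varepsilon)m\big]\le2^{1-m}.$$

*Proof.* Fix the random choices of the procedure and put $\tau=c/4$. On a uniformly random graph with $m$ edges, the answers to distinct adaptive queries have the same law as the answers to fixed queries. So the procedure finds at least $\tau m$ edges with probability at most $2^m\gamma^{\tau m}$. By (12), on regular graphs this probability is at most $(2e^2\gamma^\tau)^m\le2^{-m}$ for small $\gamma$.

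A run is determined by the edges it finds. So the other runs produce at most $(N+1)^{\tau m}\le n^{cm/2}$ different relaxations. Apply Corollary 1 to each of them. ∎

## 6 Summary and future work

For every fixed ratio in $(1,2)$, we have determined the trade-off between the size of a max cut relaxation and its dependence on the instance, up to the constants in Theorem 1. The range runs from large polynomial size to size $2^{n^c}$. Throughout it, a sparsifier carries enough information, and no encoding of the graph does substantially better.

Our constants are far from optimal, and the sharp constant in the exponent $\Theta(1/\log r)$ is open. It would also be interesting to find the corresponding trade-off for the stable set problem. Our proof uses the sign symmetry of max cut, so that case would need a different correction.

## Appendix A: Missing proofs

*Proof of Lemma 2.* Every real function on $\mathcal F$ is a combination of ordinary monomials with all exponents below $N$. Call a variable *high* in a monomial if its exponent is at least $B$. We show that the monomials with at most $s_0$ high variables already span.

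Take a monomial whose set $S$ of high variables has $|S|>s_0$. The projection $\mathcal F|_S$ contains no thick set. So we can remove its points one at a time, in such a way that each removed point lies on an axis-parallel line with fewer than $B$ remaining points.

For such a point, with line direction $i$, Lagrange interpolation gives a polynomial that equals 1 there and 0 at all other remaining points. Its degree is below $B$ in variable $i$ and below $N$ in the others. These polynomials form a triangular system, so they span all functions on $\mathcal F|_S$.

The $S$-part of our monomial can therefore be replaced by a combination of monomials with fewer high variables. By induction,
$$|\mathcal F|\le\sum_{j\le s_0}\binom kjN^jB^{k-j}\le2^kN^{s_0}B^{k-s_0}. \qquad ∎$$

*Proof of Lemma 4.* Let $|S|=k\le2D$. Let $H$ be the union of $S$ and the short paths between close pairs of $S$. It has at most $k^2L$ vertices. Keep each edge of $H$ independently with probability $1-\theta$.

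A path with exactly $L$ edges is determined by its ends. So the probability that some such path is kept is at most
$$\eta=k^4L^2(1-\theta)^L.$$
If this happens, put $Y=0$. Otherwise the kept edges form a forest whose paths have length below $L$. In that case, for $a,b\in S$, put $Y_{ab}=(-1)^{\operatorname{dist}(a,b)}$ if $a$ and $b$ lie in the same tree, and $Y_{ab}=0$ if not.

The matrix $Y$ is always positive semidefinite, since each tree contributes a block of rank one. In the second case, two vertices of $S$ lie in the same tree exactly when they are close and their short path is kept. Hence $|\mathbb EY_{ab}-\Sigma_{ab}|\le\eta$ for all $a,b\in S$. The smallest eigenvalue of $\Sigma$ restricted to $S$ is therefore at least $-k\eta$, and $k\eta\le\theta$ by (2). ∎
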